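# Optimal Gap Exponents for Episodic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *episodic multi-armed bandit* (eMAB), the learner competes with a benchmark that always takes the action with the largest expected immediate gain. The FeedBAL algorithm of Tekin and van der Schaar has regret of order $\Delta^{-2}\log n$, where $\Delta$ is the smallest gap between immediate gains, times a polynomial in the numbers of steps, states and actions. We determine how far the exponent 2 can be lowered by bounds that do not grow with the numbers of states and actions. The gains depend linearly on $d$ unknown parameters, and the dynamics are otherwise arbitrary. When the gap is unknown, the exponent cannot be lowered in general. When the terminal rewards revealed after each episode are informative about the parameters, the optimal exponent is $\max\{1,(\sqrt{D^2+8D}-D)/2\}$, where $D=d(1-2^{2-l})$ and $l$ is the maximum episode length. When the gap is also known, it is $\max\{1,2D/(D+2)\}$. All lower bounds come from one family of examples in which the benchmark is an optimal policy.

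## 1. Introduction

In many sequential decision problems, the immediate effect of an action is much easier to model than its later consequences. In medical screening, for example, the immediate value of a test may be described by a few parameters, while the test results lead into a very large set of patient histories. A natural target for a learner is then the policy that takes the best immediate action in every step.

Tekin and van der Schaar (2015) formalized this target in the eMAB model. Their regret bound is a sum over step-state-action triplets, and each term scales with the inverse *square* of a gap. The square appears because an action that is only slightly worse now can be very costly later. They obtain the usual inverse gap only by assuming that the later cost is at most proportional to the immediate one.

We ask for the smallest $\gamma$ such that regret $\tilde O(\Delta^{-\gamma})$ is possible with no dependence on the numbers of states and actions. For $d$ gain parameters and episodes of at most $l\ge3$ steps, define

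$$D=d\,(1-2^{2-l}),\qquad \gamma_{\rm kn}(D)=\max\Big\{1,\frac{2D}{D+2}\Big\},\qquad \gamma_{\rm un}(D)=\max\Big\{1,\frac{\sqrt{D^2+8D}-D}{2}\Big\}.$$

**Table 1.** Optimal exponents of $1/\Delta$.

| | Gap unknown | Gap known |
|---|---|---|
| Arbitrary terminal rewards | $2$ | between $\gamma_{\rm kn}(D)$ and $\gamma_{\rm kn}(d)$ |
| Informative terminal rewards | $\gamma_{\rm un}(D)$ | $\gamma_{\rm kn}(D)$ |

This paper makes three contributions:

- We construct examples that force the lower bounds in Table 1 on every learner.
- We give algorithms that attain the upper bounds. With informative terminal rewards, their expected regret is bounded uniformly in the number of episodes.
- For bounds that are polynomial in the numbers of steps and actions and independent of the number of states, we determine all four entries exactly. They are obtained by replacing $D$ with $d$.

Section 2 describes the model, Section 3 the main algorithm, and Section 4 the bounds. Section 5 presents the examples. Sections 6 and 7 discuss earlier work and conclude. The proofs are in the appendices.

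## 2. Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_W^2=v^\top Wv$, $e_i$ for the coordinate vectors, and $\mathrm I(\cdot)$ for an indicator. We set $h=l-2$. In any norm on $\mathbb R^d$, a ball of radius $r$ contains at most $(1+2r/s)^d$ points at mutual distance at least $s$. Every subset of the ball therefore contains an $s$-net of at most this size, and all our nets are chosen in this way.

### 2.2 Problem Description

We use the model of Tekin and van der Schaar (2015), with finite sets of states, actions and feedbacks. Each episode starts in the same state $x_1$. In step $t$ and state $x$, the learner chooses $stop$ or a continuation action $a\in\mathcal A$. A continuation action produces a feedback $f\sim p_{t,x,a}$, and the next state is $\phi_t(x,a,f)$. The learner must stop by step $l$.

The expected costs $c_{t,x,a}$ and terminal rewards $r_{t,x}$ lie in $[0,1]$. Their realized values $C_t$ and $R_t$ include independent 1-sub-Gaussian noise. A learner that stops in step $T$ earns $R_T-\sum_{t<T}C_t$ and then sees $C_1,\dots,C_{T-1}$ and $R_1,\dots,R_T$. It knows $\phi_t$, but not $p$, $c$ or $r$. The *gains* are

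$$g_{t,x,stop}=r_{t,x},\qquad g_{t,x,a}=\mathrm E\big[r_{t+1,\phi_t(x,a,f)}\big]-c_{t,x,a}.$$

A bound that is independent of the number of states requires the gains to share parameters. We assume the following throughout.

**Assumption 1.** There are known numbers $o_{t,x,a}$, known vectors $\psi_{t,x,a}\in\mathbb R^d$ of norm at most 1, and an unknown $\theta\in\Theta=[-1,1]^d$ such that $g=g^\theta$, where

$$g^v_{t,x,a}=o_{t,x,a}+\langle v,\psi_{t,x,a}\rangle .$$

Every eMAB satisfies this assumption with $d$ equal to the number of triplets. Often $d$ is much smaller. The adaptive submodular problem of Gabillon et al. (2013) has exponentially many states and one parameter per item.

The second row of Table 1 also uses the next assumption, with a fixed $\lambda\in(0,1/d]$.

**Assumption 2** (informative terminal rewards). The benchmark defined below does not stop in step 1, and for every $a\in\mathcal A$,

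$$\mathrm E\big[\psi_{2,x_2,stop}\,\psi_{2,x_2,stop}^\top\mid a_1=a\big]\succeq\lambda I .$$

### 2.3 The Benchmark

The benchmark takes the action with the largest gain in every step $t<l$. An action *leads by $\mu$ under $v$* if its value of $g^v$ exceeds that of every other available action by at least $\mu$. An instance *has gap* $\Delta\in(0,1/2]$ if the benchmark's action leads by $\Delta$ under $\theta$ at every pair $(t,x)$, $t<l$, that the benchmark can visit.

It is convenient to draw, at the start of each episode, a hidden *table* with one independent feedback for every triplet. The table determines the trajectory $\tau_\pi$ of states and actions of every deterministic policy $\pi$. After playing one policy, the learner can tell which other policies would have had the same trajectory.

### 2.4 Definition of the Regret

Let $V(\pi)$ be the expected earnings of $\pi$ in one episode, and $V^*$ those of the benchmark. The regret $\mathrm{Reg}(n)$ is $nV^*$ minus the learner's expected earnings in $n$ episodes. This is the expected regret of the original model. One episode contributes at most $l$. Telescoping the terminal rewards gives

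$$V(\pi)=r_{1,x_1}+\mathrm E\,G_\theta(\tau_\pi),\qquad G_v(\tau)=\sum_{t<T}\big(g^v_{t,x_t,a_t}-g^v_{t,x_t,stop}\big).\tag{1}$$

An exponent $\gamma$ is *achievable* if some learner has $\mathrm{Reg}(n)=\tilde O(\Delta^{-\gamma})$ for all $n\ge3$, all $\Delta$, and all instances with gap $\Delta$. Here $\tilde O$ hides a constant and a power of $\log(n/\Delta)$ that depend only on $d$, $l$ and $\lambda$. The learner may depend on $n$. The gap is *known* if the learner may also depend on $\Delta$.

## 3. A Learning Algorithm for Informative Terminal Rewards

Under Assumption 2, $m$ episodes locate $\theta$ to within about $m^{-1/2}$. The benchmark is therefore identified after about $\Delta^{-2}$ episodes. To lose less in the meantime, our algorithm *MarginBAL* compares the plausible benchmarks by their performance over whole episodes.

MarginBAL treats $stop$ as unavailable in step 1. It works in phases, each with an estimate $\hat\theta$. An *expert* is a pair $i=(v,\mu)$. In steps $t\le h$, it takes the action that leads by $\mu$ under $v$. From the first step in which no such action exists, and in step $h+1$ in any case, it maximizes $g^{\hat\theta}$ with fixed tie-breaking. The loss of a trajectory is

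$$\ell(\tau)=\frac12-\frac{G_{\hat\theta}(\tau)}{12dl},$$

which lies in $[0,1]$ because $|g^{\hat\theta}|\le3d$.

**Algorithm 1: MarginBAL.** The inputs are $\gamma\in[1,2)$ and, if it is known, $\Delta$. In phase $k=1,2,\dots$:

1. Set $m=2^k$ and $\epsilon=k/\sqrt m$. Regress $R_2-o_{2,x_2,stop}$ on $\psi_{2,x_2,stop}$ by least squares over phase $k-1$, and project onto $\Theta$ to obtain $\hat\theta$. Use $\hat\theta=0$ if $k=1$ or the design is singular.
2. If $\Delta$ is known, let $\mathcal S=\{\min(\Delta/2,m^{-1/2})\}$. Otherwise let $\mathcal S=\{2^{-j}m^{-1/2}:j=0,1,\dots\}\cap[m^{-1/\gamma}/4,\infty)$.
3. Let $\mathcal N$ be a $(\min\mathcal S)/2$-net of the ball of radius $\epsilon$ around $\hat\theta$. The experts are $\mathcal I=\mathcal N\times\mathcal S$. Give $i=(v,\mu)$ the rate $\eta_i=\mu^\gamma$ and the initial probability $P(i)\propto\eta_i$.
4. In each of $m$ episodes, play an expert drawn from $P$ and observe its trajectory $\tau$. Set
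$$\hat\ell(i)=\frac{\ell(\tau)\,\mathrm I(\tau_i=\tau)}{\sum_{j:\tau_j=\tau}P(j)},\qquad P(i)\leftarrow P(i)\,e^{-\eta_i(\hat\ell(i)-\nu)},$$
where $\nu$ is the number that makes the new probabilities sum to one.

## 4. Performance Bounds

The cost of comparing the experts depends on how many different trajectories they produce. Given a table, say that $v$ *follows* an action sequence if each action in it leads by $\mu$ under $v$ in the state where it is taken.

**Lemma 1.** *Fix a table, a ball of radius $\epsilon$, and $0<\mu\le\epsilon$. The number of sequences of length $j$ followed by points of the ball is at most*

$$\min\big\{9^{dj}(2\epsilon/\mu)^{d(1-2^{-j})},\ (3\epsilon/\mu)^d\big\}.$$

This lemma is the source of $D$. A decision with margin $\mu$ can resolve a set of parameters of diameter $\varrho$ only to the scale $\sqrt{\mu\varrho}$, however many actions there are.

An expert's trajectory is determined by the table and the longest sequence of length at most $h$ that it follows. On any table, the experts with margin $\mu$ therefore have at most

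$$M_\mu=l\min\big\{9^{dh}(2\epsilon/\mu)^D,\ (3\epsilon/\mu)^d\big\}\tag{2}$$

different trajectories.

**Lemma 2.** *Condition on the history before a phase. For every expert $i^*$, over any fixed initial segment of the phase,*

$$\mathrm E\sum\big[\ell(\tau)-\ell(\tau_{i^*})\big]\le\frac{\log(|\mathcal I|/\eta_{i^*})+|\mathcal S|}{\eta_{i^*}}+\frac m2\sum_{\mu\in\mathcal S}\mu^\gamma M_\mu .$$

**Theorem 1.** *Let Assumption 2 hold. Run MarginBAL with $\gamma=\gamma_{\rm kn}(D)$ if the gap is known, and with $\gamma=\gamma_{\rm un}(D)$ otherwise. Then*

$$\sup_n\mathrm{Reg}(n)\le\Delta^{-\gamma}\,\mathrm{polylog}(1/\Delta).$$

The next theorem does not need Assumption 2. Its first part is the standard linear version of FeedBAL. Its second part uses an elimination algorithm, given in Appendix D.

**Theorem 2.** *(i) With unknown gap, some learner has $\mathrm{Reg}(n)=O(\Delta^{-2}\log(1/\Delta)\log n)$. (ii) With known gap, the exponent $\gamma_{\rm kn}(d)$ is achievable.*

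Our main result shows that the exponents in Theorem 1 and Theorem 2(i) cannot be improved.

**Theorem 3.** *Let $d\ge1$ and $l\ge3$.*

*(i) With unknown gap and without Assumption 2, no exponent below 2 is achievable. Moreover, for each $\Delta\le1/(64l)$ there is an instance with gap $\Delta$ on which*

$$\liminf_{n\to\infty}\frac{\mathrm{Reg}(n)}{\log n}\ge\frac1{264\,l\,\Delta^2}$$

*for every learner whose regret is at most $n^{o(1)}$ on each instance with a positive gap.*

*(ii) With known gap, no exponent below $\gamma_{\rm kn}(D)$ is achievable, even under Assumption 2.*

*(iii) With unknown gap, no exponent below $\gamma_{\rm un}(D)$ is achievable, even under Assumption 2.*

Theorems 1–3 establish Table 1. For example, take $d=4$ and $l=3$. With unknown gap, the optimal exponent is 2 in general and $\sqrt5-1$ under Assumption 2. Knowing the gap as well lowers it to 1. One more step raises the last two values to $(\sqrt{33}-3)/2$ and $6/5$.

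For fixed $l$, our examples use many actions. Longer episodes can take their place.

**Corollary 1.** *Suppose instead that the constant in $\tilde O$ must be polynomial in $l$, may also be polynomial in $|\mathcal A|$, and that the power of the logarithm depends on neither. Then the optimal exponent with known gap is $\gamma_{\rm kn}(d)$, with or without Assumption 2. With unknown gap, it is $\gamma_{\rm un}(d)$ under Assumption 2 and 2 without it.*

**Remark 1.** The upper bounds need a gap only where the benchmark goes, and they allow the benchmark to be suboptimal. The lower bounds hold even when every reachable pair has the gap and the benchmark is optimal.

**Remark 2.** The examples have size polynomial in $1/\Delta$. They do not exclude smaller exponents in bounds that also grow polynomially with the numbers of states and actions.

## 5. Illustrative Example

In the example, the benchmark's actions spell out the digits of $\theta$. Spelling all of them correctly increases the chance of a prize, but the immediate gains do not show this chance. The learner can either estimate $\theta$ very accurately or try many spellings.

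**Actions, feedbacks, states, rewards and costs**

Fix integers $b_1\ge\dots\ge b_h\ge1$, a number $\Gamma\in(0,1/4]$, and $0<\Delta_0\le\Gamma/(16l)$. Put

$$\omega=\frac1{4l},\qquad s_0=\Delta_0,\qquad s_t=\frac{s_{t-1}}{4b_t},\qquad \mathcal D_t=\{0,\dots,b_t-1\}^d .$$

A *word* is an element of $\mathcal D_1\times\dots\times\mathcal D_h$. There are $M=\prod_tb_t^d$ words. For a word or prefix $x=(w_1,\dots,w_j)$, let $z(x)=\sum_{t\le j}s_tw_t$. The continuation actions are $\mathcal A=\mathcal D_1\cup\{pass\}$.

In a step $t\le h$, the state is a prefix of length $t-1$, or *safe*, or *off*. The initial state is the empty prefix. Each continuation action has a destination:

- At a prefix, a *digit* $a\in\mathcal D_t$ is appended to the prefix.
- The action $pass$ in step 1, and every action at *safe*, lead to *safe*.
- All other actions lead to *off*.

In step $h$, the destination is not entered. It determines the probability $q$ that the feedback sends the system to the state *win* rather than *lose*. In step $h+1$, every continuation action leads to terminal reward 1 from *win* and $1/2$ from *lose*. In that step $pass$ is free and the other continuation actions cost $1/4$.

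The terminal reward in each step $t<l$ is $t\omega$. The cost in a step $t\le h$ is $\omega/2-u$. For a digit $a$ at a prefix $x$,

$$u=\Delta_0+\frac{\theta_1}2+\frac1{2db_t}\Big(\langle a,\theta-z(x)\rangle-\frac{s_t}2\|a\|^2\Big).\tag{3}$$

For $pass$, $u=0$. In all other cases, $u=-\Delta_0$. The noise is standard Gaussian.

In the *tagged* version, the first feedback also contains an independent uniform vector $e\in\{\pm e_1,\dots,\pm e_d\}$. It is stored in the state of step 2 only, and it adds $\langle\theta,e\rangle$ to that state's terminal reward.

Each version has $M+1$ instances, with the same $\phi$, $o$ and $\psi$:

- In instance $0$, $\theta=-4\Delta_0e_1$. The destination *safe* has $q=1/2$, and all others have $q=1/2-\Gamma$.
- In instance $w$, for a word $w$, $\theta=z(w)$. The destination $w$ has $q=1/2+\Gamma$, and the others are as in instance 0.

**Results**

**Lemma 3.** *All these instances satisfy Assumption 1, and the tagged ones satisfy Assumption 2. At every reachable pair, the gap is at least $\Delta_0$ in instance 0 and at least*

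$$\Delta_1=\min_t\frac{s_t}{8db_t}$$

*in instance $w$. The benchmark is optimal. In instance 0, an episode that starts with a digit loses at least $\Gamma/2$ in expectation. In instance $w$, an episode that does not spell $w$ loses at least $\Gamma/4$ in expectation.*

Let $\mathrm{Reg}_0$ and $\mathrm{Reg}_w$ denote a learner's regrets over $n$ episodes.

**Lemma 4.** *For every learner and every $n$, some word $w$ satisfies*

$$\mathrm{Reg}_0+\mathrm{Reg}_w\ge\frac{\Gamma n}{16}\exp\Big(-32l\Delta_0^2N-\frac{32\Gamma\,\mathrm{Reg}_0}M\Big),$$

*where $N=n$ in the tagged version and $N=2\,\mathrm{Reg}_0/\Gamma$ in the untagged version.*

To fit as many words as possible at a given gap, take $b_t=b^{2^{h-t}}$ for an integer $b$. Then $b_t\prod_{j\le t}b_j=b^{2^h}$ for every $t$, and $M=(b^{2^h})^D$. Hence

$$\Delta_1=\frac{\Delta_0\,M^{-1/D}}{8d\,4^h}.\tag{4}$$

In particular, the exponent in Lemma 1 is attained.

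## 6. Related Work

The model, the benchmark and the $\Delta^{-2}\log n$ bound are due to Tekin and van der Schaar (2015), who give no lower bound. Squared gaps also arise in other problems with greedy benchmarks. Gabillon et al. (2013) prove such an upper bound for adaptive submodular maximization. Lin et al. (2015) prove such a lower bound for online greedy learning, and Kong et al. (2021) prove one for Thompson sampling with a greedy oracle. These lower bounds are the closest precedents for Theorem 3(i). Tajdini et al. (2024) study the trade-off between learning a greedy prefix and treating its completions as separate arms, for gap-free submodular bandits. To our knowledge, the exponents $\gamma_{\rm kn}(D)$ and $\gamma_{\rm un}(D)$ are new.

Inverse-gap bounds are known for tabular MDPs (Simchowitz and Jamieson, 2019; Xu et al., 2021), and the latter paper also embeds a many-armed bandit in an MDP. These bounds use gaps of the optimal value function and grow with the number of states. Linear bandits admit inverse-gap bounds without this growth (Abbasi-Yadkori et al., 2011), but their regret ignores the effect of an action on later states. Assumption 2 is a form of covariate diversity (Bastani et al., 2021).

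Our problem is also related to agnostic reinforcement learning. The tables are a form of the trajectory trees of Kearns et al. (1999), and the count in Lemma 1 is akin to the spanning capacity of Jia et al. (2023). The generic bounds in that literature scale with $|\mathcal A|^l$, with the number of states, or with the number of policies, which here is of order $\Delta^{-d}$.

Several tools are borrowed. MarginBAL combines EXP4 (Auer et al., 2002) with the expert-dependent rates of Bubeck et al. (2017). The price of an unknown gap reflects the trade-off found by Lattimore (2015): small regret against one arm forces large regret against others. The proof of Lemma 1 iterates the parametrization of monotone maps due to Minty (1962), in the manner of Dudley's (1974) approximation of convex bodies.

## 7. Conclusion

For bounds that do not grow with the numbers of states and actions, the squared gap in the regret of FeedBAL is unavoidable under its own information conditions. Informative terminal rewards or a known gap lower the exponent, but the optimal exponent still tends to 2 as $d$ grows, even with three steps. One entry of Table 1 is only bracketed for fixed $l$. We have not optimized the logarithmic factors, and the algorithms with exponent below 2 enumerate nets whose size is exponential in $d$.

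# APPENDICES

## A. Proof of Lemma 1

Suppose that different actions, with features $\psi$ and $\psi'$, lead by $\mu$ in the same state under $v$ and $v'$ respectively. Adding the two inequalities gives

$$\langle v-v',\psi-\psi'\rangle\ge2\mu.\tag{5}$$

Thus points that follow different sequences of length $j$ are at distance at least $\mu$. This proves the second bound.

For the first, let $\varrho_0=2\epsilon$ and $\varrho_t=\sqrt{\mu\varrho_{t-1}}\le\varrho_{t-1}$. Consider the points of the ball that follow some sequence of length $j$. We show by induction on $t\le j$ that they can be partitioned into at most $9^{dt}(\varrho_0/\varrho_t)^d$ sets of diameter at most $\varrho_t$, on each of which the first $t$ actions are constant. The case $t=0$ is clear.

Take a set $Y$ from the partition for $t-1$. Its points reach the same state in step $t$. Let $\psi(v)$ be the feature of the action that $v$ takes there, and put $F(v)=v+\varrho_{t-1}\psi(v)$. Expanding the square and using (5),

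$$\|F(v)-F(v')\|^2\ge\|v-v'\|^2+4\varrho_t^2\,\mathrm I(\text{the two actions differ}).$$

The set $F(Y)$ lies in a ball of radius $2\varrho_{t-1}$. A $\varrho_t/2$-net splits it into at most $(9\varrho_{t-1}/\varrho_t)^d$ pieces of diameter at most $\varrho_t$. By the last display, the preimage of each piece has diameter at most $\varrho_t$ and uses a single action. This completes the induction. Finally, $\varrho_0/\varrho_j=(2\epsilon/\mu)^{1-2^{-j}}$. ∎

## B. Proof of Lemma 2

Define the nonnegative potential

$$\Phi(P)=\frac1{\eta_{i^*}}\log\frac1{P(i^*)}+\sum_i\frac{P(i)}{\eta_i}.$$

Since $|\mathcal N|\eta_{i^*}\le\sum_i\eta_i\le|\mathcal I|$, its initial value is at most the first term in the lemma.

Let $P'$ be the updated distribution and $\tilde P(i)=P(i)e^{-\eta_i\hat\ell(i)}$. Then $\tilde P(i)=P'(i)e^{-\eta_i\nu}\ge P'(i)(1-\eta_i\nu)$, so $\sum_i(P'(i)-\tilde P(i))/\eta_i\le\nu$. The logarithmic term of $\Phi$ changes by $\hat\ell(i^*)-\nu$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain

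$$\Phi(P')-\Phi(P)\le\hat\ell(i^*)-\sum_iP(i)\hat\ell(i)+\frac12\sum_i\eta_iP(i)\hat\ell(i)^2 .$$

The middle sum equals $\ell(\tau)$. Condition on the past and on the table, and let $Q_i=\sum_{j:\tau_j=\tau_i}P(j)$. Then $\mathrm E\hat\ell(i)=\ell(\tau_i)$ and $\mathrm E\hat\ell(i)^2\le1/Q_i$.

The sum of $P(i)/Q_i$ over experts with a common trajectory is at most 1. Its sum over the experts with margin $\mu$ is therefore at most $M_\mu$. Taking expectations and summing over episodes proves the lemma. ∎

## C. Proof of Theorem 1

In this proof, $\tilde O$ hides only constants and powers of $\log(1/\Delta)$.

**Estimation.** Phase $k-1$ supplies $m/2$ samples, with features $\psi$ and noise $\kappa$. By Azuma's inequality, except with probability $O(e^{-cm})$, every entry of $\sum\psi\psi^\top$ is within $\lambda m/(4d)$ of the sum of its conditional means. In that case $\sum\psi\psi^\top\succeq(\lambda m/4)I$.

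Each coordinate of $\sum\kappa\psi$ is $\sqrt m$-sub-Gaussian. Hence $\|\sum\kappa\psi\|\le\lambda k\sqrt m/4$, except with probability $O(e^{-ck^2})$. Here $c>0$ depends only on $d$ and $\lambda$.

Together, these bounds give $\|\hat\theta-\theta\|\le\epsilon$. Phases in which this fails contribute $O(l\sum_k2^ke^{-ck^2})=O(l)$ to the regret. We now consider phases in which it holds.

**Late and early phases.** Suppose $\epsilon\le\Delta/5$. The benchmark's actions lead by $\Delta-4\epsilon\ge\epsilon\ge\max\mathcal S$ under every point of the ball around $\hat\theta$. Every expert then copies the benchmark, and the phase has no regret. The phases with $m\le\Delta^{-\gamma}$ contribute at most $2l\Delta^{-\gamma}$ in total.

**Middle phases.** The remaining phases satisfy

$$\Delta^{-\gamma}<m<25k^2\Delta^{-2}.\tag{6}$$

Thus $k$, $|\mathcal S|$ and $\log|\mathcal I|$ are all $O(\log(1/\Delta))$.

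There is a margin $\mu^*\in\mathcal S\cap[\Delta/(5k),\Delta/2]$. If $m^{-1/2}\le\Delta/2$, take $\mu^*=m^{-1/2}$. Otherwise $\mathcal S$ has a point in $(\Delta/4,\Delta/2]$, because $\Delta>m^{-1/\gamma}$.

Choose $v\in\mathcal N$ within $\mu^*/2$ of $\theta$, and let $i^*=(v,\mu^*)$. The benchmark's actions lead by $\Delta-\mu^*\ge\mu^*$ under $v$, so $i^*$ copies the benchmark through step $h$. In step $h+1$ it maximizes $g^{\hat\theta}$. On every table, its value of $G_{\hat\theta}$ is therefore at least the benchmark's.

Also, $|G_{\hat\theta}-G_\theta|\le2l\epsilon$. By (1), the regret of the phase is at most $4l\epsilon m$ plus $12dl$ times the bound of Lemma 2. We have $\epsilon m=\tilde O(\Delta^{-1})$ and $1/\eta_{i^*}=\tilde O(\Delta^{-\gamma})$. By (2), it remains to show that

$$m^{1-D/2}\mu^{\gamma-D}=\tilde O(\Delta^{-\gamma})\quad\text{for every }\mu\in\mathcal S.\tag{7}$$

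*Known gap.* Up to logarithmic factors, the left side is $m^{1-D/2}\Delta^{\gamma-D}$. This is monotone in $m$. At the ends of the range (6), it is $\Delta^{-(D-\gamma D/2)}$ and $\tilde O(\Delta^{\gamma-2})$. Both are $\tilde O(\Delta^{-\gamma})$, since $\gamma\ge2D/(D+2)$ and $\gamma\ge1$.

*Unknown gap.* The left side is monotone in $\mu$. At $\mu=m^{-1/2}$ it is $m^{1-\gamma/2}$, and at $\mu=m^{-1/\gamma}/4$ it is $O(m^{D/\gamma-D/2})$. Both are $O(m^{\gamma/2})$, since $\gamma\ge1$ and $\gamma^2+D\gamma\ge2D$. Now (6) gives (7).

Summing over the $O(\log(1/\Delta))$ middle phases completes the proof. ∎

## D. Proof of Theorem 2

For each step $t<l$, keep a separate ridge estimate $\hat\theta_t$, with design matrix $W_t=(\log n)I+\sum\psi\psi^\top$. The response is $R_{t+1}-C_t$ for a continuation action and $R_t$ for $stop$, minus the known offset. Its noise, which includes the randomness of the next state, is conditionally 2-sub-Gaussian.

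Theorem 2 of Abbasi-Yadkori et al. (2011) states the following for a ridge estimate with regularizer $\alpha$ and conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-\delta$, at all times,

$$\|\hat\theta-\theta\|_W\le\sigma\sqrt{\log\det(W/\alpha)+2\log(1/\delta)}+\sqrt\alpha\,\|\theta\|.$$

So, except with probability $1/n$, we have $\|\hat\theta_t-\theta\|_{W_t}\le\beta$ for all $t$ throughout the $n$ episodes, where $\beta$ is known and $\beta^2=O(\log(ln))$. Events of probability $O(1/n)$ contribute $O(l)$ to the regret, and we ignore them below.

### Part (i)

In step $t$, maximize $g^{\hat\theta_t}+\beta\|\psi\|_{W_t^{-1}}$. If an episode first deviates from the benchmark in step $t$, the chosen feature satisfies $\|\psi\|_{W_t^{-1}}\ge\Delta/(2\beta)$. The same inequality holds for the smaller design matrix built from such episodes alone.

If there are $N_t$ such episodes, the growth of that matrix's determinant gives

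$$N_t\log\big(1+\Delta^2/(4\beta^2)\big)\le d\log(1+N_t/\log n).$$

Hence $N_t=O(\Delta^{-2}\log(1/\Delta)\log n)$. Run the benchmark on the same tables as the learner. Each episode with a deviation contributes at most $l$, and the others contribute nothing.

### Part (ii)

**Candidates.** Let $\gamma=\gamma_{\rm kn}(d)$, and let $\mathcal V$ be a $\min(\Delta/4,1/n)$-net of $\Theta$. Identify $v\in\mathcal V$ with the policy that maximizes $g^v$, with fixed tie-breaking. Put $\mathrm{dist}(v,v')=\Pr(\tau_v\ne\tau_{v'})$. After every episode, delete $v$ if either of the following holds:

- (D1) $\|v-\hat\theta_t\|_{W_t}>\beta+1$ for some $t$.
- (D2) In some visited step $t<l$, no action leads by $\Delta/2$ under $v$, and $v$ agrees with all earlier actions of the episode.

The net point $v^*$ nearest to $\theta$ copies the benchmark and is deleted by neither rule. Every survivor satisfies $\|v-\theta\|_W\le B$, where $W=\sum_tW_t$ and $B=\sqrt l\,(2\beta+1)$.

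**Algorithm.** Let $J=\lceil\log_2(1/\Delta)\rceil$. In stage $k=1,2,\dots$, set

$$\zeta=4^{-k},\qquad \alpha_j=2^j\zeta,\qquad m_j=2^jL/\zeta,\qquad \xi_k=K\zeta,$$

where the integers $L,K=\tilde O(1)$ are specified below.

1. For each level $j=0,\dots,J$, build a list of *representatives*, initially empty. A survivor is *covered* by a representative if their trajectories differed in at most $\alpha_jm_j$ episodes of that representative's block. While an uncovered survivor exists, add it to the list and play it for a block of $m_j$ episodes.
2. Let $\mathcal U$ be the set of survivors at this point. If it is empty, play the previous stage's *incumbent* forever. Otherwise, for each $j$, partition $\mathcal U$ by assigning each member to a covering representative. Let $\pi_j(v)$ be a fixed member of the class of $v$. Let $\pi_{J+1}$ be constant, with value $v_0\in\mathcal U$.
3. For each $j\le J$ and $v\in\pi_j(\mathcal U)$, estimate $V(v)-V(\pi_{j+1}(v))$. To do so, play each of the two policies $m_j$ times, record its earnings when the other would have had a different trajectory and zero otherwise, and subtract the averages. Compare the incumbent with $v_0$ in the same way, using $m_J$. Summing along $\pi_0(v),\pi_1(\pi_0(v)),\dots,v_0$ gives an estimate $\hat V(v)$ of $V(v)-V(v_0)$.
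4. If the incumbent's estimate exceeds $\max_{\mathcal U}\hat V+2\xi_k$, play it forever. Otherwise make a maximizer in $\mathcal U$ the new incumbent, and delete every $v$ with $\hat V(v)<\max_{\mathcal U}\hat V-4\xi_k$.

In stage 1, the operations involving a previous incumbent are omitted.

**Frequencies.** For each block in item 1, we use at most $4|\mathcal V|^2$ events about the table, all fixed before the block. Take $L$ to be a large multiple of $\log(n|\mathcal V|)$. By Chernoff bounds, except with probability $1/n$, each such event, of probability $p$, occurs in its completed block a number of times in

$$[\,m_jp/2-L/32,\ 2m_jp+L/32\,].\tag{8}$$

Note that $\alpha_jm_j=4^jL$. By (8), a covered survivor is within distance $3\alpha_j$ of its representative. Each class therefore has diameter at most $6\alpha_j$.

**Length of a stage.** Split the representatives of level $j$ into consecutive windows. A window starts with design matrix $W_0$ and ends after the first block that makes $\det W>2\det W_0$. There are $O(\log n)$ windows. Fix one, and set aside its last representative.

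For $\epsilon>0$ to be chosen, call an action *wide* if $B\|\psi\|_{W_0^{-1}}>\epsilon$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the remaining blocks have $\sum\|\psi\|^2_{W_0^{-1}}\le1$. At most $B^2/\epsilon^2$ of their episodes contain a wide action. By (8), at most $32B^2/(4^j\epsilon^2)$ of these representatives take a wide action with probability at least $\alpha_j/8$.

We claim that the other representatives are at mutual $W_0$-distance at least $B\Delta/(4\epsilon)$. Suppose two of them are closer, with $v'$ played before $v$. Suppose also that, in an episode of the block of $v'$, they first differ in a step where neither action is wide. There the action of $v$ beats that of $v'$ by less than $\Delta/2$ under $v$, so (D2) would have deleted $v$. Hence every disagreement in that block involves a wide action of $v$ or $v'$, an event of probability at most $\alpha_j/4$. By (8), $v$ was covered by $v'$, a contradiction.

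All these representatives lie within $W_0$-distance $B$ of $\theta$, so there are at most $(1+8\epsilon/\Delta)^d$ of them. Choose $\epsilon=\Delta(2^j\Delta)^{-2/(d+2)}$. Since $2^j\Delta\le2$, level $j$ has $\tilde O((2^j\Delta)^{-2d/(d+2)})$ representatives. The quantity $2^j(2^j\Delta)^{-2d/(d+2)}$ is largest at $j=0$ or $j=J$, where it is $O(\Delta^{-\gamma})$. The stage therefore lasts $\tilde O(\Delta^{-\gamma}/\zeta)$ episodes.

**Diameter of $\mathcal U$.** For $v,v'\in\mathcal U$, let $E_{v,v'}$ be the event that $\tau_v$ contains a step $t<l$ in which no action leads by $\Delta/2$ under $v$, or in which the action taken has $|\langle v-v',\psi\rangle|\ge\Delta/4$. Comparing the gains at a first disagreement shows that

$$\{\tau_v\ne\tau_{v'}\}\subseteq E_{v,v'}\cup E_{v',v}.$$

In the block of the level-$J$ representative covering $v$, the played trajectory was $\tau_v$ in all but $\alpha_Jm_J$ episodes. By (D2) and $\|v-v'\|_W\le2B$, the event $E_{v,v'}$ occurred in that block at most

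$$\alpha_Jm_J+64B^2/\Delta^2\le(1+64B^2)\,\alpha_Jm_J$$

times. By (8), $\mathcal U$ has diameter $\tilde O(\alpha_J)$. The incumbent and $v_0$ both belong to the previous stage's $\mathcal U$, so their distance is also $\tilde O(\alpha_J)$.

**Accuracy.** Each comparison in item 3 is unbiased, because the two policies have equal expected earnings on tables where they agree. Each recorded variable vanishes outside an event about the table of probability $\tilde O(\alpha_j)$. Given the table, the earnings are a number in $[-l,l]$ plus $\sqrt l$-sub-Gaussian noise.

By Bernstein's inequality, except with probability $1/n$, every comparison has error

$$\tilde O\big(\sqrt{\alpha_j/m_j}+1/m_j\big)=\tilde O(\zeta).$$

Also, $|V(v)-V(\pi_0(v))|\le6l\zeta$. We can therefore fix $K=\tilde O(1)$, depending only on $d,l,n,\Delta$, so that every $\hat V$ in stage $k$ has error at most $\xi_k$.

**Regret.** If $v^*\in\mathcal U$ in stage $k$, a new incumbent has value at least $V^*-2\xi_k$. If item 4 deletes $v^*$ in stage $k_0$, the new incumbent has value at least $V^*+2\xi_{k_0}$. A replacement in stage $k$ lowers the incumbent's value by at most $4\xi_k$. Since $4\sum_{k>k_0}\xi_k<2\xi_{k_0}$, all later incumbents then have value at least $V^*$.

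An incumbent is played forever only if $v^*$ has been deleted or the incumbent is better than $v^*$. This incurs no positive regret. Every policy played within stage $k+1$ has value at least that of the stage-$k$ incumbent minus $6\xi_k$, and so at least $V^*-8\xi_k$.

Each stage, including the first, thus contributes $\tilde O(\Delta^{-\gamma})$. There are $O(\log n)$ stages. ∎

## E. Proof of Lemma 3

**Validity.** Since $s_j(b_j-1)=s_{j-1}/4-s_j$,

$$\sum_{j>t}s_j(b_j-1)\le s_t/4.\tag{9}$$

In particular, $z(x)\in[0,\Delta_0/4]^d$. In every instance, $\|\theta-z(x)\|_1\le4\Delta_0+d\Delta_0/4$. Hence (3) gives

$$|u|\le\Big(\frac98+\frac2d+\frac18+\frac1{16}\Big)\Delta_0\le4\Delta_0.$$

A tag changes a terminal reward by at most $4\Delta_0$. As $\Delta_0\le\omega/16$, all expected costs and rewards lie in $[0,1]$.

Tags have mean zero, so a continuation action in step $t\le h$ has gain $t\omega+\omega/2+u$. No gain depends on $q$. The only nonzero features are the tags and the vectors $e_1/2+a/(2db_t)$, all of norm at most 1. The tags have second moment $I/d$.

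**Gaps.** In steps $t\le h$, $pass$ beats $stop$ by at least $\omega/2-4\Delta_0\ge\Delta_0$. In particular, the benchmark does not stop in step 1. In step $h+1$, $pass$ leads by $1/4$.

At *safe* and *off*, $pass$ leads by $\Delta_0$. It also does so at every prefix in instance 0, where (3) is at most $-\Delta_0$.

Now take instance $w$ and any prefix $x$ of length $t-1$. The zero digit has $u\ge\Delta_0$, so the best digit beats all other kinds of action by at least $\Delta_0$. Put $y=(\theta-z(x))/s_t$. The last term of (3) equals

$$\frac{s_t}{4db_t}\big(\|y\|^2-\|a-y\|^2\big).$$

The ratios $s_j/s_t$ for $j\le t$ are integers, so (9) gives $y\in\mathbb Z^d+[0,1/4]^d$. In each coordinate, the nearest element of $\{0,\dots,b_t-1\}$ is unique, and every other element has squared distance larger by at least $1/2$. The best digit therefore leads by $s_t/(8db_t)$. If $x$ is a prefix of $w$, then $y\in w_t+[0,1/4]^d$, and that digit is $w_t$. So the benchmark spells $w$.

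**Values.** Stopping before step $l$ gives an expected terminal reward of at most $1/4$. Passing until step $l$ gives at least $1/2-l\omega/2=3/8$, net of further costs. We may therefore complete every episode with passes without lowering its expected earnings.

Given the actions in steps $1,\dots,h$, these earnings are at most

$$\frac12+\frac q2-\frac{h\omega}2+\sum_{t\le h}u_t,$$

with equality for the benchmark.

In instance 0, the benchmark has $q=1/2$ and $u_t=0$. Every episode has $q\le1/2$ and $u_t\le0$, and one that starts with a digit has $q=1/2-\Gamma$.

In instance $w$, the benchmark has $q=1/2+\Gamma$ and $u_t\ge0$. Every episode that does not spell $w$ has $q\le1/2$ and $\sum_tu_t\le4h\Delta_0\le\Gamma/4$. The claims follow. ∎

## F. Proof of Lemma 4

Let $N_{\rm dig}$ count the episodes that start with a digit, and $N_w$ those that spell $w$. By Lemma 3, $\mathrm E_0N_{\rm dig}\le2\,\mathrm{Reg}_0/\Gamma$. Some word therefore has $\mathrm E_0N_w\le2\,\mathrm{Reg}_0/(\Gamma M)$.

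Instances 0 and $w$ differ in three kinds of observation: the costs of digits at prefixes, the tagged terminal reward, and the feedback after spelling $w$.

For the first two kinds, the Gaussian means differ by at most $8\Delta_0$, so each observation contributes at most $32\Delta_0^2$ to the relative entropy. An episode has at most $l$ such observations. In the untagged version, it has none unless it starts with a digit. An observation of the third kind contributes

$$2\Gamma\log\frac{1+2\Gamma}{1-2\Gamma}\le16\Gamma^2.$$

By the chain rule, the laws of the history satisfy

$$\mathrm{KL}(\mathrm P_0\|\mathrm P_w)\le32l\Delta_0^2N+32\Gamma\,\mathrm{Reg}_0/M.$$

Let $E=\{N_w\ge n/2\}$. By Lemma 3,

$$\mathrm{Reg}_0+\mathrm{Reg}_w\ge\frac{\Gamma n}8\big(\mathrm P_0(E)+\mathrm P_w(E^c)\big).$$

The Bretagnolle–Huber inequality, $\mathrm P_0(E)+\mathrm P_w(E^c)\ge\frac12e^{-\mathrm{KL}(\mathrm P_0\|\mathrm P_w)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2), completes the proof. ∎

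## G. Proof of Theorem 3

Unless stated otherwise, take $\Gamma=1/4$ and $b_t=b^{2^{h-t}}$, so that (4) holds.

**Part (i).** Use the untagged version. If $M\ge\Delta_0^{-2}$, Lemma 4 gives

$$\mathrm{Reg}_0+\max_w\mathrm{Reg}_w\ge\frac n{64}\exp\big(-264\,l\Delta_0^2\,\mathrm{Reg}_0\big).\tag{10}$$

Fix $\Delta_0=\Delta$ and a sufficiently large $b$. If the left side is at most $n^{o(1)}$, taking logarithms proves the asymptotic statement.

Next, suppose that $\gamma<2$ is achievable. Take $\Delta_0=M^{-1/2}$ and $n=\lceil\Delta_1^{-3}\rceil$, and let $b\to\infty$. Then $\log n=O(\log(1/\Delta_0))$, so $l\Delta_0^2\,\mathrm{Reg}_0\to0$. The right side of (10) is of order $\Delta_1^{-3}$, while the left side is $\tilde O(\Delta_1^{-2})$. This is a contradiction.

**Part (ii).** Use the tagged version with $n=\lfloor1/(l\Delta_0^2)\rfloor$. By Lemma 4, there is an absolute $c>0$ such that

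$$\mathrm{Reg}_0\ge\frac M\Gamma\qquad\text{or}\qquad\mathrm{Reg}_0+\max_w\mathrm{Reg}_w\ge\frac{c\,\Gamma}{l\Delta_0^2}.\tag{11}$$

Give the learner the gap $\Delta_1$, which is valid for all $M+1$ instances.

First take $b=1$ and $\Gamma=16l\Delta_0$, and let $\Delta_0\to0$. Then $\Delta_1$ is a constant multiple of $\Delta_0$, and (11) forces regret $\Omega(1/\Delta_1)$ on some instance. Hence every achievable $\gamma$ is at least 1.

Now take $\Gamma=1/4$ and $\Delta_0=M^{-1/2}$, and let $b\to\infty$. Then (11) forces regret $\Omega(\Delta_0^{-2}/l)$. By (4), $\Delta_1$ is a constant multiple of $\Delta_0^{1+2/D}$. Hence $\gamma(1+2/D)\ge2$, that is, $\gamma\ge2D/(D+2)$.

**Part (iii).** Suppose that $\gamma<2$ is achievable with unknown gap. By part (ii), $\gamma\ge1$. Fix $\gamma'\in(\gamma,2)$. In (11), take $\Gamma=1/4$ and $\Delta_0=M^{-1/\gamma'}$, and let $b\to\infty$.

Instance 0 has gap $\Delta_0$, so $\mathrm{Reg}_0=\tilde O(\Delta_0^{-\gamma})$. This is both $o(M)$ and $o(\Delta_0^{-2}/l)$. By (11), some instance $w$ has regret $\Omega(\Delta_0^{-2}/l)$.

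By (4), that instance has gap a constant multiple of $\Delta_0^{1+\gamma'/D}$. Hence $\gamma(1+\gamma'/D)\ge2$. Letting $\gamma'\downarrow\gamma$ gives $\gamma^2+D\gamma\ge2D$, that is, $\gamma\ge(\sqrt{D^2+8D}-D)/2$. ∎

## H. Proof of Corollary 1

For the upper bounds, repeat Appendix C with $d$ in place of $D$, using the second term in (2). All constants there are then polynomial in $l$, as are those in Appendix D. None depends on $|\mathcal A|$, and the powers of the logarithms depend only on $d$.

The lower bound $\gamma\ge1$ follows from the first case of Appendix G, part (ii), with $l=3$ and $|\mathcal A|=2$.

For the other lower bounds, fix $b\ge2$, take $b_t=b$ for all $t$, and let $h\to\infty$. Then $|\mathcal A|=b^d+1$, $M=b^{dh}$, and

$$\Delta_1=\frac{\Delta_0\,M^{-1/D'}}{8db},\qquad D'=\frac{d\log b}{\log(4b)}.$$

In each remaining argument about exponents in Appendix G, $\Delta_0$ is a fixed negative power of $M$. Hence $l=O(\log(1/\Delta_0))$. The condition $\Delta_0\le1/(64l)$ then holds eventually, and every polynomial in $l$ and $|\mathcal A|$ is absorbed into the logarithmic factors.

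Those arguments therefore apply with $D'$ in place of $D$. Letting $b\to\infty$ gives $D'\to d$. ∎
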